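# A primal network simplex algorithm below the $nm$ bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized primal network simplex algorithm for minimum cost flow problems with integral data and finite capacities. With unit-cost real arithmetic, its expected running time is $O(m\,n^{1/4}\log^{O(1)}(mUC))$, where $U$ bounds the capacities and supplies and $C$ bounds the costs. The best published bound for a network simplex algorithm is $O(nm\log n\cdot\min\{\log(nC),m\log n\})$. Our algorithm first adds artificial arcs and splits each arc into polylogarithmically many parallel arcs of the same cost. It pivots in this equivalent network by the parametric rule of Gass and Saaty, and every pivot strictly decreases the cost. A standard rounding step finishes the computation. The analysis shows that the basis is a weighted random spanning tree, and that such trees have short fundamental cycles on average. The implementation finds the exact entering arc at only a polylogarithmic overhead over the pivot bound.

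Keywords: Network flows, simplex algorithm, parametric pivoting, random spanning trees, dynamic trees.

## 1 Introduction

Let $G=(N,A)$ be a network with $n$ nodes and $m$ arcs. Arc $e$ has an integral cost $c_e$ and a positive integral capacity $u_e$, and node $i$ has an integral supply $b(i)$. The supplies sum to zero. Let $C\ge 1$ bound the absolute costs, and let $U$ bound the capacities and the absolute supplies. We assume that there are no loops or isolated nodes.

The network simplex algorithm solves the minimum cost flow problem very well in practice, although natural pivot rules can take exponential time [22]. Orlin [18] found the first polynomial primal rule. Aggarwal, Kaplan, Orlin and Tarjan [1], and Tarjan [19], used dynamic trees to implement it in $O(nm\log n\cdot\min\{\log(nC),m\log n\})$ time. To our knowledge this is still the best published bound for any network simplex algorithm.

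In 1996 that bound was close to the best known for the problem itself. Since then, other methods have reached almost linear time [6] and near linear time [23], and there is a combinatorial algorithm that is almost linear on dense graphs [11]. It is natural to ask whether the simplex method can also go below $nm$.

There are two obstacles. The first is the number of pivots. Network flow polytopes have linear diameter [4], but those paths are constructed from a known target vertex. The second is the time to select an entering arc. The general technique of Eppstein [8] takes $O(\sqrt m)$ time per pivot. The implementation in [1] is faster, but it may scan each arc $\Theta(n)$ times per scaling phase.

We give an algorithm that makes $O(m\,n^{1/4}\log^2 m\,\log(mUC))$ pivots and takes $O(m\,n^{1/4}\log^{O(1)}(mUC))$ time, both in expectation. For polynomially bounded data this improves on [1, 19] by a factor of $n^{3/4}$, up to logarithms, at every density. The algorithm keeps a feasible spanning tree solution, and each pivot is nondegenerate and lowers the cost. It calls no other flow algorithm to guide its pivots, and it solves no Laplacian systems.

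The result has the following restrictions.

- The pivots take place in a network in which each arc has been split into parallel copies. In general they do not follow edges of the polytope of the unsplit network.
- The algorithm starts from its own artificial basis. It stops pivoting when the cost is less than one unit above the optimum, and then rounds the flow in $O(m\log n)$ time.
- The bound is not strongly polynomial, and it does not match [6, 23].
- We count a real arithmetic operation, a comparison, and the drawing of a uniform real number as one step each. The same goes for exponentials and logarithms, which are used only to set up the split network.

Several ingredients have earlier sources. The pivot rule is that of Gass and Saaty [9]. Randomized forms of it, with polynomial bounds, appear in [7, 14]. Describing an arc by a monotone staircase goes back to Minty [17]. Our staircases approximate the derivative of the logarithmic barrier, and Wallacher and Zimmermann [20] combined a barrier with cycle canceling. Watching a slowly changing vector over dyadic time windows is a device of interior point implementations such as [5]. The tools that we borrow for random spanning trees are credited in Section 3.

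We use the following notation. For an oriented cycle $W$ and a vector $y$ indexed by the arcs, $y(W)$ is the sum of $y$ over the forward arcs minus its sum over the backward arcs. The one exception is that lengths, denoted by $\ell$, are summed without signs. If $T$ is a spanning tree and $e\notin T$, then $W_e$ is the cycle in $T+e$, oriented along $e$. Thus $c(W_e)$ is the reduced cost of $e$.

Section 2 describes the method. Section 3 proves the bounds on random spanning trees, and Section 4 uses them to count pivots. Section 5 lists the data structures, and Section 6 gives the implementation and the main theorem. Section 7 concludes.

## 2 The Staircase Method

**Artificial arcs.** Number the nodes $1,\dots,n$, and add a node $0$ with zero supply. Let $H$ be four times the maximum, over all nodes $v$, of $|b(v)|$ plus the total capacity of the arcs at $v$. For each $v$, add

- an arc $(0,v)$ with capacity $H$ and cost $n(C+1)$, and
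- an arc $(v,0)$ with capacity $2H$ and cost $(n+v)(C+1)$.

As usual [2], these costs are so large that an optimal flow leaves the artificial arcs empty whenever the original problem is feasible.

Suppose the original arcs carry any flows within their bounds, and $(0,v)$ carries $y$. Conservation then forces a flow within $H/4$ of $y$ on $(v,0)$. Half filling the original arcs and the arcs $(0,v)$ therefore gives a feasible flow $x^\circ$ with $u_e/8\le x^\circ_e\le 7u_e/8$ for all $e$.

Let $T_0$ be the tree formed by the arcs $(v,0)$. With respect to $T_0$, an original arc $e=(i,j)$ has reduced cost $c_e+(j-i)(C+1)$, and each arc $(0,v)$ has positive reduced cost. So all nontree arcs have nonzero reduced cost.

From now on $n$ and $m$ refer to the enlarged network, in which $m\ge n$. Let $\Gamma$ be the largest of $m$, the capacities and the absolute costs. Put
$$L=\log\Gamma=O(\log(mUC)),\qquad B=\lceil\ln 4m\rceil+1,\qquad t^*=32m^2B .$$

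**Tensions and staircases.** The algorithm raises a parameter $t$, which we call *time*, from $-t^*$ to $t^*$. A *tension* at time $t$ is a vector of the form $\sigma_e=\pi(i)-\pi(j)-tc_e$, where $e=(i,j)$ and $\pi$ is a vector of node potentials. Every cycle satisfies $\sigma(W)=-t\,c(W)$.

We describe the pair $(x_e,\sigma_e)$ by coordinates $(p_e,q_e)$, where $x_e=X_e(p_e)$, $\sigma_e=Y_e(q_e)$, and
$$X_e(p)=\frac{u_e}{1+\exp(-p/B)},\qquad Y_e(q)=\frac{\sinh(q/B)}{u_e}.$$
We write $X'_e$ and $Y'_e$ for the derivatives at $p_e$ and $q_e$.

For each arc, independently, draw $\alpha_e$ uniformly from $[0,1)$, and independently draw $\beta_e$ with density $\frac12\exp(-|\beta|)$. The *staircase* of $e$ consists of the following two *pieces* for every $a\in\alpha_e+\mathbb Z$:

- the *vertical* piece $p=a$, $\;a+\beta_e-1\le q\le a+\beta_e$;
- the *horizontal* piece $q=a+\beta_e$, $\;a\le p\le a+1$.

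The pieces form a monotone curve on which $\beta_e-1\le q-p\le\beta_e$. We call the numbers $X_e(a)$ the *breakpoints* of $e$, and the numbers $Y_e(a+\beta_e)$ its *slopes*.

A *basis* consists of a spanning tree $T$, a horizontal piece for each tree arc, and a vertical piece for each nontree arc. The vertical pieces fix the nontree flows, and hence all of $x$ by conservation. The horizontal pieces fix the tree tensions, and hence a tension $\sigma(t)$ for each $t$. For $e\notin T$ we have
$$\frac{d\sigma_e}{dt}=-c(W_e).\tag{1}$$
The basis is *valid* at time $t$ if each pair $(x_e,\sigma_e(t))$ lies on its chosen piece. It is *strictly valid* if, in addition, no pair is at an end of its piece.

**Pivots.** We raise $t$ until some nontree arc $e$ reaches an end of its vertical piece. Arc $e$ then moves to the adjoining horizontal piece. If it reached the top, then $c(W_e)<0$ by (1), and we send flow along $W_e$. If it reached the bottom, we send flow in the opposite direction. We stop when some arc $f$ of the cycle, possibly $e$, reaches an end of its horizontal piece. Arc $f$ moves to the adjoining vertical piece, and the tree becomes $T+e-f$.

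If the flow on $f$ was increased, then $f$ is now at the bottom of its piece and $c(W_f)<0$. So its tension moves into the piece as $t$ grows. The other case is symmetric. Tensions do not change during a pivot, so they are continuous functions of $t$.

**Lemma 1** *With probability one, every pivot sends a positive amount of flow and has unique entering and leaving arcs. Moreover, pivots occur at distinct times, and the basis is strictly valid between them.*

**Proof:** There are countably many bases, so fix the tree and the integer indices of the pieces. The flow on a tree arc is a function of the breakpoints of other arcs. Hence it is almost surely not one of its own breakpoints. This gives positive steps. It also excludes a tie for the leaving arc, since a tie would leave a tree arc of the next basis at a breakpoint.

Now condition on the staircases of the tree arcs. The nontree tensions are then fixed affine functions of $t$. The ends of the vertical pieces have continuous distributions and are independent for different arcs. So almost surely each nontree arc is at an end at no more than two times, and no two arcs share such a time. Just after a pivot, only the leaving arc is at an end of its piece, and it moves inward. □

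We accept the random choices only if $|\beta_e|\le B-1$ for all $e$. Then $|p-q|\le B$ at every point of every staircase. We have
$$X'_eY'_e=\frac{\cosh(q_e/B)}{2B^2\,(1+\cosh(p_e/B))},\qquad \sigma_e(u_e-x_e)=\frac{\sinh(q_e/B)}{1+\exp(p_e/B)},$$
and a symmetric formula holds for $-\sigma_ex_e$. So $|p_e-q_e|\le B$ implies
$$\frac1{16B^2}\le X'_eY'_e\le\frac2{B^2},\qquad \sigma_e(u_e-x_e)\le2,\qquad-\sigma_ex_e\le2.\tag{2}$$
A feasible flow $x$ with $0<x<u$ and a tension $\sigma$ are *balanced* if $|p_e-q_e|\le B$ for all $e$.

**Lemma 2** *Let $(x,\sigma)$ be balanced at a time $t$ with $|t|\le t^*$. Then $|p_e|$ and $|q_e|$ are $O(BL)$, and $1/(B\Gamma)\le Y'_e\le\Gamma^{O(1)}$, for all $e$. If $t=t^*$, then the cost of $x$ exceeds the optimum by less than $1$.*

**Proof:** For every feasible flow $x'$ we have
$$t\,(c\cdot x-c\cdot x')=\sum_e\sigma_e(x'_e-x_e).$$
By (2), each term on the right is at most $2$. Since $t^*>2m$, the last claim follows.

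For $x'=x^\circ$, each term is at most $2-|\sigma_e|u_e/8$. Hence $|\sinh(q_e/B)|=|\sigma_e|u_e\le16m+8t^*m\Gamma^2$. The remaining claims follow, because $Y'_e=\cosh(q_e/B)/(Bu_e)$. □

**The first basis.** We use the tree $T_0$. Let $\bar x$ be the flow in which a nontree arc is full if its reduced cost is positive, and empty otherwise. Give each tree arc $f$ the horizontal piece that contains $\bar x_f$. This determines the tension at time $-t^*$. Give each nontree arc the vertical piece that contains its tension. If the resulting basis is not strictly valid, we reject the random choices.

**Lemma 3** *The random choices are accepted with probability at least $1/2$.*

**Proof:** Some $|\beta_e|$ exceeds $B-1$ with probability at most $m\exp(1-B)\le1/4$. Suppose that none does.

A tree arc $f$ has $3H/4\le\bar x_f\le5H/4$. Its coordinates therefore satisfy $|p|\le B\ln(5/3)$ and $|q|\le2B$. As $H\ge4$, its slope is at most $1/2$ in absolute value. Each cycle $W_e$ has at most two tree arcs, so $\sigma_e$ is within $1$ of $t^*c(W_e)$. By (2), the flow of each nontree arc $e$ is within $4/t^*$ of $\bar x_e$. Hence the flow of each tree arc $f$ is within $4m/t^*$ of $\bar x_f$.

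We have $X'_f\ge1/B$ when $|p|\le B$. So $p_f$ differs from $X_f^{-1}(\bar x_f)$ by at most $4mB/t^*$. Apart from an event of probability zero, the basis fails to be strictly valid only if, for some $f$, a point of $\alpha_f+\mathbb Z$ lies within this distance of $X_f^{-1}(\bar x_f)$. This has probability at most $8m^2B/t^*=1/4$. □

```
Staircase Method
begin
  add the artificial arcs;
  repeat draw the staircases and construct the first basis
  until the random choices are accepted;
  t := -t*;
  while some nontree arc reaches an end of its piece before time t* do
  begin
    advance t to the first such time, and let e be that arc;
    SimplexPivot(e);
  end;
  round x to an integral flow of no greater cost;
end
```

Figure 1: The staircase method

The method is summarized in Figure 1. The loop terminates, because the cost decreases and Lemma 2 allows only finitely many bases. The rounding step cancels cycles of arcs with fractional flow, and takes $O(m\log n)$ time with dynamic trees [13]. By Lemma 2 and the integrality of the costs, its result is optimal.

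**The split network.** We now check that these steps are ordinary primal simplex pivots. By Lemma 2, only a predetermined range of $O(BL)$ pieces of each staircase can be used. Cut the interval $[0,u_e]$ at the breakpoints in this range. Replace $e$ by one parallel copy for each subinterval, with cost $c_e$ and with capacity equal to the length of the subinterval. This does not change the flow problem.

A basis in our sense is a feasible spanning tree basis of the split network. The copies below $x_e$ are full, those above it are empty, and the copy given by a chosen horizontal piece is basic. The entering copy violates the optimality condition for $c$, and the leaving copy is found by the usual ratio test.

Finally, give each copy the corresponding slope $d$ as an auxiliary cost. Its reduced cost for the objective $tc+d$ is $d-\sigma_e$. So a valid basis is optimal for $tc+d$, and Figure 1 is the Gass–Saaty rule applied to the split network.

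## 3 Cycles of random spanning trees

In this section $G$ is any connected multigraph with edge weights $\kappa_e>0$. The *random spanning tree* $T$ is drawn with probability proportional to $\prod_{e\in T}\kappa_e$. The *random walk* leaves a node along an incident edge chosen with probability proportional to its weight.

We use Wilson's theorem [21] in the following form. Fix a root, and let $\gamma_x$ be the path in $T$ from $x$ to the root. Given $\gamma_x$, the path in $T$ from another node $y$ to $\gamma_x$ is distributed as the loop erasure of a random walk from $y$, stopped when it reaches $\gamma_x$.

We first treat nearly equal weights. The third moment estimate in the proof adapts an argument of Lawler [16] for the integer lattice.

**Lemma 4** *If $G$ has $M$ edges, all with weights in $[1,4]$, then*
$$\mathbb E\sum_{e\notin T}|W_e|=O(M^{3/2}\log 2M).$$

**Proof:** Loops contribute one each, so assume there are none. Let $d(v)\ge1$ be the weighted degree of $v$, and let $D=\sum_vd(v)\le8M$. For a node set $S$ containing $v$, let $\mathrm{Es}_s(v,S)$ be the probability that a walk from $v$ is outside $S$ at steps $1,\dots,s$.

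*Step 1: escape probabilities along a path.* For distinct nodes $v_1,\dots,v_k$ and $s\ge1$, we claim that
$$\sum_i d(v_i)\,\mathrm{Es}_s(v_i,\{v_1,\dots,v_i\})^2\le D/s.\tag{3}$$
Consider a stationary walk indexed by all the integers. Call a step *special* if the walk is at some $v_i$ and avoids $\{v_1,\dots,v_i\}$ during the $s$ preceding and the $s$ following steps. Two special steps are more than $s$ apart, since otherwise the one with the larger (or equal) index $i$ would not be special. So a given step is special with probability at most $1/s$. By reversibility and the Markov property, this probability is the left side of (3) divided by $D$.

*Step 2: escape from a path of the tree.* For $v\in S$, let $h(x)$ be the probability that a walk from $x$ first meets $S$ at $v$. Reversing the walk gives
$$\sum_xd(x)h(x)=d(v)\sum_{j\ge0}\mathrm{Es}_j(v,S)\ge s\,d(v)\,\mathrm{Es}_s(v,S).$$
For $S=\gamma_v$, Wilson's theorem says that $h(x)$ is the probability that $v\in\gamma_x$, given $\gamma_v$.

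Write $\xi_v=\mathrm{Es}_s(v,\gamma_v)$. Applying (3) to $\gamma_x$, listed from the root, gives $\sum_{v\in\gamma_x}d(v)\xi_v^2\le D/s$. Multiply by $d(x)$, sum over $x$, and take expectations, conditioning the terms for $v$ on $\gamma_v$. The result is
$$\mathbb E\sum_vd(v)^2\xi_v^3\le D^2/s^2 .$$
Since $\sum_vd(v)^{1/2}\le D$, Hölder's inequality yields
$$\mathbb E\sum_vd(v)\xi_v\le D^{4/3}s^{-2/3}.\tag{4}$$

*Step 3: the two legs of a cycle.* For each edge and each ordering $(x,y)$ of its ends, consider the following experiment. Draw $\gamma_x$, and run a walk $Z_0=y,Z_1,\dots$. Let $\tau$ be the first step at which the walk is on $\gamma_x$. Call the loop erasure of $Z_0,\dots,Z_\tau$ the *leg*.

The tree path between $x$ and $y$ consists of the path from $y$ to $\gamma_x$ and the path from $x$ to $\gamma_y$. So it suffices to bound the integral of the length of the leg with respect to $\nu$, the sum of the laws of these $2M$ experiments. All weights are at least $1$, so (4) gives
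$$\nu(\tau\ge s)\le D^{4/3}s^{-2/3}\qquad(s\ge1).\tag{5}$$

Let $\Lambda_j$ be the loop erasure of $Z_0,\dots,Z_j$. For each node of the leg except the final one, mark the last step $j<\tau$ at which the walk visits it. For a marked step $j$, the path $\Lambda_j$ is an initial part of the leg, and $Z_{j+1},\dots,Z_\tau$ avoid $\Lambda_j$. The length of the leg is the number of marked steps.

Put $s=\lceil\sqrt M\rceil$. Marked steps with $j>\tau-s$ contribute at most $2Ms$ to the integral. The event $\tau\ge M^2$ contributes $O(M)$, by (5). For each power of two $r\le M^2$, we count the remaining marked steps on the event $r\le\tau<2r$. Put $\theta=(D/sr)^{1/3}$.

- By (3), a leg has at most $D/(s\theta^2)$ marked steps with $\mathrm{Es}_s(Z_j,\Lambda_j)\ge\theta$. By (5), these contribute at most $D^{4/3}r^{-2/3}\cdot D/(s\theta^2)$.
- At any other remaining marked step $j$, we have $\mathrm{Es}_s(Z_j,\Lambda_j)<\theta$, and yet the next $s$ steps avoid $\Lambda_j$. By the Markov property and (5), these contribute at most $\theta\sum_{j<2r}\nu(\tau>j)=O(\theta D^{4/3}r^{1/3})$.

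Both quantities are $O(D^{5/3}s^{-1/3})=O(M^{3/2})$, and there are $O(\log 2M)$ values of $r$. □

For general weights, define the *length* of an edge as $\ell_e=\kappa_e^{-1/2}$. The weight of an edge set is the product of the weights of its edges. For a cycle $W$, let $\lambda(W)$ be the total weight of the connected spanning subgraphs whose only cycle is $W$, divided by the total weight of the spanning trees. Deleting $e$ from such a subgraph shows that
$$\Pr[\,e\notin T\text{ and }W_e=W\,]=\lambda(W)\,\ell_e^2\qquad(e\in W),\tag{6}$$
where cycles are compared as edge sets.

**Theorem 1** *For any positive weights on a connected multigraph with $n\ge2$ nodes and $m\ge n$ edges,*
$$\mathbb E\sum_{e\notin T}\frac{\ell(W_e)}{\ell_e}=\sum_W\lambda(W)\,\ell(W)^2=O(m\sqrt n\,\log^2m).$$

**Proof:** The first equality follows from (6). Call the common value $S(G)$. We first show that $S(G)=O(M^{3/2}\log^22M)$ for every connected graph with $M$ edges.

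Let $E_j$ be the set of edges with $2^j\le\ell_e<2^{j+1}$. On a cycle $W$, the edges that are shorter than $1/M$ times the longest one make up at most half of $\ell(W)$. The other edges lie in $O(\log2M)$ classes. By the Cauchy–Schwarz inequality,
$$\ell(W)^2\le O(\log2M)\sum_j\ell(W\cap E_j)^2 .$$
By (6),
$$\sum_W\lambda(W)\,\ell(W\cap E_j)^2=\mathbb E\sum_{e\in E_j-T}\frac{\ell(W_e\cap E_j)}{\ell_e}\le2\,\mathbb E\sum_{e\in E_j-T}|W_e\cap E_j| .$$
Condition on $T-E_j$, contract these edges, and delete the other edges outside $E_j$. Then $T\cap E_j$ is the random spanning tree of the resulting graph, and the sets $W_e\cap E_j$ are its fundamental cycles. After scaling the weights, Lemma 4 bounds the last expectation by $O(|E_j|^{3/2}\log2M)$. Summing over $j$ proves the claim.

We pass to a sparse graph by sampling, in the spirit of [3]. Let $R$ consist of $T$ together with each other edge, taken independently with probability $n/m$. Given $R$, the tree $T$ is the random spanning tree of $R$, because all spanning trees have the same number of edges. Hence
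$$\frac nm\,S(G)=\mathbb E\,S(R)=O(\mathbb E|R|^{3/2}\log^2m)=O(n^{3/2}\log^2m).\qquad\square$$

Now orient the edges. Define the *energy* of a cost vector by
$$\mathcal E(c)=\min_\pi\sum_{e=(i,j)}\kappa_e\,(c_e-\pi(i)+\pi(j))^2 .$$
The identity used in the next proof is a known variant of the matrix-tree theorem; compare [15].

**Lemma 5** *Under the assumptions of Theorem 1, every cost vector $c$ satisfies*
$$\mathbb E\sum_{e\notin T}\frac{|c(W_e)|}{\ell_e}=O\big(n^{1/4}\log m\,\sqrt{m\,\mathcal E(c)}\big).$$

**Proof:** Take the node-arc incidence matrix, delete one row, append $c$ as a new row, and multiply column $e$ by $\sqrt{\kappa_e}$. The Gram determinant of the first $n-1$ rows is the total weight of the spanning trees. Appending the last row multiplies it by the squared distance of that row from the span of the others, which is $\mathcal E(c)$.

A set of $n$ columns has nonzero determinant only if it forms a connected spanning subgraph. Such a subgraph has one cycle $W$, and its squared determinant is its weight times $c(W)^2$. The Cauchy–Binet formula therefore gives $\sum_W\lambda(W)c(W)^2=\mathcal E(c)$.

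By (6), the expectation in the lemma equals $\sum_W\lambda(W)\,\ell(W)\,|c(W)|$. Apply the Cauchy–Schwarz inequality and Theorem 1. □

## 4 The number of pivots

Consider a strictly valid basis in which arc $e$ uses a piece with parameter $a_e$. Record the position of the arc within its piece by a number $z_e\in(0,1)$:
$$z_e=p_e-a_e\quad(e\in T),\qquad z_e=a_e+\beta_e-q_e\quad(e\notin T).$$
In both cases $\beta_e=q_e-p_e+z_e$. We call $(T,x,\sigma,z)$ the *state* of the basis.

Fix $t$, and draw the staircases without any rejection. For a set of states, let $\mu_t$ be the expected number of bases that are strictly valid at time $t$ and whose state lies in the set.

**Lemma 6** *The measure $\mu_t$ has total mass at most $1$. Conditionally on $(x,\sigma)$, the tree $T$ and the numbers $z_e$ are mutually independent. Each $z_e$ has density at most $3$, and $T$ is the random spanning tree for the weights $\kappa_e=X'_e/Y'_e$.*

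**Proof:** We first show that at most one basis is strictly valid. Let $(x,\sigma)$ and $(\hat x,\hat\sigma)$ come from two such bases. A circulation is orthogonal to a vector of potential differences, so $\sum_e(x_e-\hat x_e)(\sigma_e-\hat\sigma_e)=0$. The staircases are monotone, so every term is nonnegative, and hence zero.

If $e$ is a nontree arc of the first basis, then $(x_e,\sigma_e)$ is the only point of its staircase with tension $\sigma_e$. It follows that $\hat x_e=x_e$. Similarly $\hat\sigma_e=\sigma_e$ on the tree arcs. These values determine all the others, so the two flows and the two tensions agree. An interior point identifies its piece, so the two bases agree.

The flows form an affine space with coordinates $(x_e)_{e\notin T}$, and the tensions form an affine space with coordinates $(\sigma_e)_{e\in T}$. A change of tree changes these coordinates by an integral matrix with an integral inverse. So the volume elements $dx$ and $d\sigma$ do not depend on $T$.

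Fix $T$. Summing over the pieces and averaging over $\alpha_e$ amounts to integrating $a_e$ over the real line. We change variables from $(a,\beta)$ to $(x,\sigma,z)$ in three steps.

1. Replace $(a_e,\beta_e)$ by $(a_e,a_e+\beta_e)$. This preserves volume.
2. Replace $a_e$ by $x_e=X_e(a_e)$ for $e\notin T$, and replace $a_e+\beta_e$ by $\sigma_e=Y_e(a_e+\beta_e)$ for $e\in T$. These variables determine $x$ and $\sigma$.
3. Replace the remaining variable of each arc by $z_e$. For fixed $(x,\sigma)$ this is a translation or a reflection.

The strictly valid bases correspond exactly to the triples with $0<x<u$ and $z\in(0,1)^m$. So the density of $\mu_t$ with respect to $dx\,d\sigma\,dz$ is
$$\prod_{e\in A}\frac{\exp(-|q_e-p_e+z_e|)}{2X'_e}\;\cdot\;\prod_{e\in T}\frac{X'_e}{Y'_e}.$$
The first product does not depend on $T$, and the second does not depend on $z$. As $z_e$ ranges over $(0,1)$, its factor varies by a ratio less than $3$. □

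Besides the number $K$ of pivots, we bound two quantities that govern the running time. Put $\epsilon=1/(mB\Gamma)$. The *margin* $\rho_e(t)$ of arc $e$ is $\epsilon$ plus the distance from $\sigma_e(t)$ to the nearest slope of $e$. Tree arcs have margin $\epsilon$, and so does an arc at the moment when it enters.

Let $K'$ be the number of pairs consisting of a pivot and a nontree arc, other than the entering arc, whose margin is less than $5\epsilon$ when that pivot begins. Define the *variation* of the run by
$$V=\sum_e\int_{-t^*}^{t^*}\frac{|\sigma'_e(t)|}{\rho_e(t)}\,dt .$$

**Theorem 2** *The staircase method satisfies*
$$\mathbb E\,(K+K')=O(m\,n^{1/4}L\log^2m),\qquad \mathbb E\,V=O(m\,n^{1/4}L^2\log^2m).$$

**Proof:** By (1), the position $z_e$ of a nontree arc moves at speed $v_e=|c(W_e)|/Y'_e$. Let $Q(t)$ be the integral of $\sum_{e\notin T}v_e$ over the balanced states, with respect to $\mu_t$.

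Fix a balanced pair $(x,\sigma)$, and use the weights of Lemma 6. By (2),
$$\frac1{Y'_e}=\frac1{\ell_e\sqrt{X'_eY'_e}}\le\frac{4B}{\ell_e}.$$
Since $|\sigma_e|\le BY'_e$ and $Y'_e\ge1/(Bu_e)$, inequality (2) also gives $\kappa_e\sigma_e^2\le2$ and $\kappa_e\le2u_e^2$. For $t\ne0$, the vectors $c$ and $-\sigma/t$ differ by potential differences. Therefore $\mathcal E(c)\le2m\min\{t^{-2},\Gamma^4\}$. Lemmas 5 and 6 now give
$$Q(t)=O\big(m\,n^{1/4}\log^2m\cdot\min\{|t|^{-1},\Gamma^2\}\big).$$
Hence $Q^*=\int_{-t^*}^{t^*}Q(t)\,dt=O(m\,n^{1/4}L\log^2m)$.

In an accepted run, the basis is strictly valid and balanced at all but finitely many times. By Lemma 3, conditioning on acceptance at most doubles the expectation of a nonnegative quantity. So for every nonnegative function $F$ of the state,
$$\mathbb E\int_{-t^*}^{t^*}F\,dt\le2\int_{-t^*}^{t^*}\int_{\rm balanced}F\,d\mu_t\,dt.\tag{7}$$

Put $\zeta_e=\min\{z_e,1-z_e\}$. For all sufficiently small $\theta>0$, the value $\zeta_e$ of an entering arc falls from $\theta$ to $0$ just before its pivot. Thus
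$$K\le\liminf_{\theta\to0}\frac1\theta\int_{-t^*}^{t^*}\sum_{e\notin T}v_e\,\mathbf 1[\zeta_e<\theta]\,dt .$$
The speed $v_e$ is determined by $(T,x,\sigma)$. Given these, $\zeta_e<\theta$ has probability at most $6\theta$. Fatou's lemma and (7) give $\mathbb EK\le12Q^*$.

The derivative of $Y_g$ varies by a factor of at most $2$ along a vertical piece. So every nontree arc $g$ has $\rho_g\ge\epsilon+Y'_g\zeta_g/2$. By Lemmas 2 and 6, given a balanced $(T,x,\sigma)$,
$$\Pr[\rho_g<5\epsilon]=O(\epsilon B\Gamma)=O(1/m),\qquad \mathbb E\,\frac1{\rho_g}=O\Big(\frac{\log(2+Y'_g/\epsilon)}{Y'_g}\Big)=O\Big(\frac L{Y'_g}\Big).$$

To bound $K'$, repeat the argument for $K$, multiplying the term for $e$ by the number of nontree arcs $g\ne e$ with $\rho_g<5\epsilon$. By continuity, an arc that satisfies this strict inequality at a pivot also satisfies it just before. Since $z_e$ and $z_g$ are conditionally independent, $\mathbb EK'=O(Q^*)$.

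Finally, (7) with $F=\sum_{g\notin T}|c(W_g)|/\rho_g$ gives $\mathbb EV=O(LQ^*)$. □

## 5 The dynamic tree data structures

The implementation uses three known structures.

*The flow tree* [10] stores, for each tree arc, the distance from its flow to each end of its horizontal piece. It finds the leaving arc, sends flow around the cycle, and exchanges the two arcs, in $O(\log n)$ amortized time.

*The potential tree* [1, 19] supports the following operations in $O(\log n)$ amortized time each: link two trees, cut an arc, add a number to the values of all nodes of a tree, and return the value of a node. We store the two coefficients of each potential, regarded as an affine function of $t$. A pivot at time $t_0$ with entering arc $e$ adds $\pm c(W_e)(t-t_0)$ to the potentials on one side of the leaving arc, or changes nothing if $e$ also leaves. So a pivot, or the evaluation of one tension, takes $O(\log n)$ amortized time. A margin is then found by binary search among the slopes.

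*The minimum spanning forest* of Holm, de Lichtenberg and Thorup [12] supports insertions and deletions of weighted edges in $O(\log^4m)$ amortized time. Each update changes the forest by at most two edges. We keep the forest edges of positive weight in a heap.

The third structure provides one further operation. Suppose that all weights are nonnegative, and call the connected components of the edges of weight zero the *groups*.

*list-crossing($R$)*: Return all edges of weight at most $R$ that join different groups.

The lightest positive edge of a minimum spanning forest is a lightest edge joining different groups. We report and delete this edge for as long as it exists and has weight at most $R$. Afterwards we reinsert the deleted edges. This takes two updates for each edge reported.

## 6 Dynamic trees implementation of the staircase method

It remains to find the entering arcs. One pivot may change the rate at which $\Theta(m)$ tensions move, so we cannot follow them all. As in [1], we postpone the inspection of an arc until there has been enough movement. Here the movement is that of the arc's own tension, measured relative to its margin.

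**Windows.** For $0\le j\le J$, divide $[-t^*,t^*]$ into $2^j$ equal *windows* of *level* $j$. Since $|\sigma'_g|\le\Gamma^2$, we can choose $J=O(L)$ so that no tension changes by more than $\epsilon/4$ within a window of level $J$. Put $\eta=1/(10J)$. Arc $g$ *moves* in the window $I=[s,s']$ if
$$|\sigma_g(s')-\sigma_g(s)|\ge\eta\,\rho_g(s).$$
Let MOVED($I$) be the set of these arcs. We compute this set exactly when $I$ ends.

Let $V_g(I)$ be the contribution of arc $g$ and a time interval $I$ to the variation. For every $s\in I$,
$$\min\Big\{1,\ \frac1{\rho_g(s)}\int_I|\sigma'_g|\,dt\Big\}\le3V_g(I).\tag{8}$$
Indeed, $|\rho'_g|\le|\sigma'_g|$. So if $V_g(I)\le1$, then $\rho_g$ varies by a factor less than $3$ on $I$, and (8) follows. Consequently the sets MOVED($I$), over all windows of all levels, have total size $O(J^2V)$.

**Estimated margins.** Each arc has an estimate $\tilde\rho_g$. It is set to the true margin at time $-t^*$, and again at the end of every window in which $g$ moves.

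**Lemma 7** *At all times $\tilde\rho_g/2\le\rho_g\le2\tilde\rho_g$.*

**Proof:** The time since the last reset is the union of at most $2J$ windows in which $g$ did not move, followed by at most one window of level $J$. Each of the former multiplies $\rho_g$ by a factor between $1-\eta$ and $1+\eta$. The latter multiplies it by a factor between $3/4$ and $5/4$. The product lies between $1/2$ and $2$. □

The *near list* consists of the nontree arcs with $\tilde\rho_g\le2\epsilon$. By Lemma 7, an arc is on the near list when it reaches an end of its piece, and every arc on the list has margin at most $4\epsilon$. We keep the list in a heap, keyed by the time at which each arc would reach an end of its piece under the current basis. We recompute all of these keys after each pivot. The next event is either the pivot at the top of this heap or the end of a scheduled window, whichever comes first.

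**Finding the arcs that move.** Let $I=[s,s']$ have level $j$. If $j<2$, or if $I$ is among the first four windows of its level, we test every arc. There are $O(J)$ such windows, and we schedule them at the start.

Otherwise let $I^-=[a,a']$ be the last window of level $j-2$ with $a'\le s$. It is four times as long as $I$. The *predecessors* of $I$ are $I^-$ and the at most three windows of level $j$ between $I^-$ and $I$. The *span* of $I$ is $[a,s']$, which is at most eight times as long as $I$. Define
$$\Delta_g=\big(\sigma_g(s')-\sigma_g(s)\big)-\tfrac14\big(\sigma_g(a')-\sigma_g(a)\big).$$
This combination vanishes if $\sigma_g$ is affine on the span. It therefore reflects only the pivots made during the span.

**Lemma 8** *If $g$ moves in $I$, then either $g$ moves in a predecessor of $I$, or $|\Delta_g|\ge\eta\tilde\rho_g/8$ at time $s'$.*

**Proof:** Suppose that $g$ moves in no predecessor. Then $\rho_g(s)\ge(1-\eta)^4\rho_g(a)\ge\rho_g(a)/2$. Put $y=|\sigma_g(s')-\sigma_g(s)|$, so that $y\ge\eta\rho_g(s)$. We have
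$$\tfrac14|\sigma_g(a')-\sigma_g(a)|<\tfrac14\eta\rho_g(a)\le y/2 ,$$
and hence $|\Delta_g|\ge y/2$. Also $\tilde\rho_g\le2\rho_g(s')\le2(\rho_g(s)+y)\le4y/\eta$. □

If the span of $I$ contains no pivot and no arc moves in a predecessor, then MOVED($I$) is empty, and we skip $I$. Accordingly, each pivot schedules the $O(J)$ windows whose spans contain it. Each nonempty set MOVED($I$) schedules the at most seven windows of which $I$ is a predecessor.

To process a window we need potentials at the past times $a$, $a'$ and $s$. For each level we keep three extra copies of the potential tree, and advance them by replaying a log of the pivots. Within a level, each of these three times only increases.

**Lemma 9** *Suppose that the span of $I$ contains $k\ge1$ pivots. At time $s'$ we can list a set containing all arcs with $|\Delta_g|\ge\eta\tilde\rho_g/8$. The expected number of data structure operations and of listed arcs is*
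$$O\Big(Lk+LJ\sum_gV_g([a,s'])\Big).$$

**Proof:** Throughout the run we maintain a minimum spanning forest of the network in which tree arcs have weight $0$ and each nontree arc $g$ has weight $\tilde\rho_g$.

Let $\phi$ be the combination of the four potential vectors that corresponds to $\Delta$, normalized so that $\phi(0)=0$. The terms $tc_g$ cancel, so $\Delta_g=\phi(i)-\phi(j)$ for every arc $g=(i,j)$.

At most $k$ arcs of the current tree entered during the span. Call them *recent*, and temporarily give each recent arc $g$ the weight $\tilde\rho_g$. Every other tree arc had constant tension throughout the span. So $\phi$ is constant on each group. If there are no recent arcs, then $\Delta=0$ and we are done. Otherwise every group contains an end of a recent arc, and we evaluate $\phi$ at these at most $2k$ nodes.

The estimates lie between $\epsilon$ and $\Gamma^{O(1)}$. So there are $O(L)$ powers of two $R$ for which an estimate can lie in $(R/2,R]$. For each of them we do the following.

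1. Partition the real line into half-open buckets of length $\eta R/16$, with a uniformly random offset. Find the bucket of each of the at most $2k$ values by binary search.
2. Join the nodes whose values share a bucket by a path of temporary edges of weight $0$. Two nodes of the network are now in the same group exactly when their $\phi$-values share a bucket.
3. Call *list-crossing($R$)*, and then remove the temporary edges.

At the end we restore the weights of the recent arcs.

If $R/2<\tilde\rho_g\le R$ and $|\Delta_g|\ge\eta\tilde\rho_g/8$, then $|\Delta_g|$ exceeds the bucket length, and $g$ is listed. Conversely, an arc can be listed only if $R\ge\tilde\rho_g\ge\rho_g(s')/2$. In that case it is listed with probability at most
$$\min\Big\{1,\frac{16|\Delta_g|}{\eta R}\Big\}\le\frac{32}\eta\min\Big\{1,\frac{|\Delta_g|}{\rho_g(s')}\Big\}=O\big(J\,V_g([a,s'])\big),$$
by (8). Summing over $g$ and $R$ gives the bound. □

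We obtain MOVED($I$) by testing directly the arcs listed in Lemma 9 and the arcs that moved in a predecessor. By Lemma 8 the result is exact, whatever the offsets are. So the implementation makes exactly the pivots of Figure 1, and the offsets affect only its running time.

We now fix the staircases and add up the work.

- **Time for the setup and the rounding:** The first basis, the staircases, the $O(J)$ copies of the data structures and the final rounding take $mL^{O(1)}$ time.

- **Time for the pivots:** Each pivot makes $O(1)$ updates to the flow tree, to the spanning forest and to each of the $O(J)$ potential trees. It also schedules $O(J)$ windows.

- **Time for the near list:** Recomputing the keys after the pivots takes $O(K+K')$ evaluations and heap operations. There are $O(J^2V)$ resets of estimates, and each takes $O(1)$ operations on the heap and the spanning forest.

- **Time for the listing:** On each level, any instant lies in $O(1)$ spans. By Lemma 9, the listing takes $O(LJK+LJ^2V)$ operations in expectation.

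- **Time for the tests:** Besides the listed arcs, we test $O(Jm)$ arcs in the initial windows and $O(J^2V)$ arcs taken from predecessors. The latter bound also covers the scheduling done by the sets MOVED($I$).

Each operation takes $L^{O(1)}$ amortized time. The expected time over the offsets is therefore $(m+K+K'+V)\,L^{O(1)}$. By Lemma 3, the staircases are drawn at most twice in expectation. Theorem 2 now gives the main result.

**Theorem 3** *For integral data and finite capacities, the staircase method finds a minimum cost flow or determines that no feasible flow exists. It makes an expected $O(m\,n^{1/4}\log^2m\,\log(mUC))$ primal simplex pivots in the split network, each of which strictly decreases the cost, and then performs one rounding step. With unit-cost real arithmetic, its expected running time is $O(m\,n^{1/4}\log^{O(1)}(mUC))$.*

## 7 Conclusions and Summary

After a random splitting of the arcs, a classical primal pivot rule solves the minimum cost flow problem in expected time $m\,n^{1/4}$, up to polylogarithmic factors. The distribution found in Lemma 6 controls both the number of pivots and the number of arc inspections needed to find them.

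The factor $n^{1/4}$ is the square root of the average cycle length in Theorem 1. That theorem is tight up to logarithms, since paths in a uniform spanning tree of the complete graph have expected length of order $\sqrt n$. We have not shown that the pivot bound itself is tight. It also remains to be seen whether a parametric rule can attain the same running time without splitting the arcs, or with no dependence on $U$ and $C$.
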